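# PROGRESSIVE HEDGING AND THE SHORTEST STEP: A SIMPLE CONVERGENCE PROOF

Claude

*Autonomous unpublished manuscript*

The main theorem of Rockafellar and Wets on progressive hedging concerns finitely many convex scenario problems with bounded level sets, and exact minimization. It says that the iterates are bounded precisely when the primal and dual problems are solvable, and that they then converge to a primal-dual solution, coming strictly closer at each iteration until it is reached. This paper gives a short elementary proof of the whole theorem. Existence of a solution and convergence to it are obtained together, by choosing in the closure of the iterates a point from which the algorithm takes its shortest step. No fixed point theorem, maximal monotone operator, conjugate function or summation of residuals is used.

## 1. Introduction

A decision maker who faces several scenarios can optimize for each one separately, but the resulting plans generally use information before it becomes available. The progressive hedging algorithm of Rockafellar and Wets [1] reconciles the plans by repeatedly averaging them and putting a price on their disagreement.

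To formulate the problem, let $S$ be a finite set of scenarios with weights $p_s>0$ summing to 1. Scenario $s$ has a cost $f_s:\mathbb R^n\to\mathbb R$ and a constraint set $C_s\subset\mathbb R^n$. A *policy* is a mapping $X:S\to\mathbb R^n$. Put

$$F(X)=\sum_{s\in S}p_sf_s(X(s)),\qquad \mathscr C=\{X\mid X(s)\in C_s\text{ for all }s\in S\}.\tag{1.1}$$

A policy is *implementable* if at each stage it makes the same decision in scenarios that cannot yet be told apart. Such policies form a linear subspace $\mathscr N$, and nothing else about $\mathscr N$ will matter. The problem is

$$(\mathscr P)\qquad\text{minimize }F(X)\text{ over }X\in\mathscr C\cap\mathscr N.$$

Our purpose is to give a simpler proof of Theorem 5.1 of [1], with its hypotheses (convexity, bounded level sets, exact minimization) and conclusions unchanged. The idea is as follows. Each step of the algorithm either repeats the preceding step, as a vector, or is strictly shorter. If the iterates are bounded, their closure contains a point from which the step is shortest. That step must repeat forever within a bounded set, so it is zero. The point is therefore a solution. The iterates come arbitrarily near it and never move away from it, so they converge.

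## 2. Framework and algorithm

Give the space $\mathscr E$ of all policies the inner product $\langle X,Y\rangle=\sum_sp_s\,X(s)\cdot Y(s)$ and the associated norm. Let $\mathscr M=\mathscr N^\perp$. Denote by $J$ and $K=I-J$ the orthogonal projections onto $\mathscr N$ and $\mathscr M$, and write $\hat X=JX$. For $X\in\mathscr C$ and any $Y\in\mathscr E$ define

$$L(X,Y)=F(X)+\langle X,Y\rangle,\qquad G(Y)=\inf_{X\in\mathscr C}L(X,Y),\qquad R(Y)=\operatorname*{argmin}_{X\in\mathscr C}L(X,Y).\tag{2.1}$$

Thus $R(Y)$ is the set, possibly empty, of best responses to the prices $Y$. The dual problem is

$$(\mathscr D)\qquad\text{maximize }G(W)\text{ over }W\in\mathscr M.$$

PROGRESSIVE HEDGING ALGORITHM. *Fix $r>0$ and choose any $X^0\in\mathscr E$ and $W^0\in\mathscr M$. For $\nu=0,1,\ldots,$ let $X^{\nu+1}$ solve*

$$(\mathscr P^\nu)\qquad\text{minimize }F(X)+\langle X,W^\nu\rangle+\tfrac12r\|X-\hat X^\nu\|^2\text{ over }X\in\mathscr C,$$

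*and set $W^{\nu+1}=W^\nu+rKX^{\nu+1}$.*

In [1] this iteration is identified with the proximal point algorithm [2] for a projected saddle function, along the lines of Spingarn's method of partial inverses [3]. Convergence is then imported from [2]. The usual later route is through Douglas–Rachford splitting [4], [5], as in Ruszczyński [6] and Bareilles et al. [7]. There are also short direct analyses of splitting methods, notably Appendix A of Boyd et al. [8] and the note of Svaiter [9]. These last two assume that the optimality conditions have a solution, so they address only one direction of the theorem.

To obtain the whole theorem, the simplest route we know in the literature proves that the iteration is firmly nonexpansive and then needs three further arguments.

1. *Convergence.* Given a solution, a descent inequality is summed to show that the residuals vanish, and a cluster point is shown to be a solution.
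2. *Existence.* Bounded iterates are shown to imply solvability, through maximal monotonicity [2] or the fixed point theory of nonexpansive mappings [10].
3. *Duality.* A duality gap is excluded, so that solutions of $(\mathscr P)$ and $(\mathscr D)$ give a saddle point. In [1] this rests on a perturbation function and conjugate duality.

Here the first two are replaced by the one paragraph on the shortest step, and the third by the single line (4.3). Firm nonexpansiveness itself takes one line, (5.7). The price is that we use compactness, so the argument belongs to the finite-dimensional setting of [1].

The ingredients have precedents. Proposition 3.1 is Moreau's characterization of proximal points [11], together with its familiar counterpart for augmented Lagrangians. Inequality (4.3) is the ascent property of the method of multipliers (cf. [12]), applied at a dual optimum. Adding the primal and dual iterates into one vector is Spingarn's device [3], and inequality (5.8) is (5.26) of [1]. The abstract fact that bounded orbits of firmly nonexpansive mappings converge in finite dimensions is well known; see [2] and Bruck and Reich [13]. Minimizing the displacement over a compact set is the textbook proof of Edelstein's theorem on contractive mappings [14]. The idea that an orbit of translations is trivial if bounded occurs in Holmes and Narayanaswami [15]. What is offered here is the proof that results from combining these devices, which we have not seen elsewhere.

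The proof occupies §§3–5. Its only citation is a textbook subgradient rule, used to translate the optimality conditions into the notation of [1]. Section 6 is a supplement on the two companion results of [1].

## 3. Assumptions and basic properties

Throughout, we make the assumptions of the convex case in [1]:

**(A)** *For each $s$, the set $C_s$ is nonempty, closed and convex, the function $f_s$ is finite and convex on $\mathbb R^n$ (hence continuous), and the sets $\{x\in C_s\mid f_s(x)\le\alpha\}$, $\alpha\in\mathbb R$, are bounded.*

Neither feasibility of $(\mathscr P)$ nor a constraint qualification is assumed. Under (A) each $f_s$ is bounded below on $C_s$. For $X\in\mathscr C$, an upper bound on $F(X)$ therefore gives an upper bound on every $f_s(X(s))$. It follows that the sets $\{X\in\mathscr C\mid F(X)\le\alpha\}$ are compact.

We need two facts about best responses. The first is

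$$\langle X-X',Y-Y'\rangle\le0\qquad\text{if }X\in R(Y),\ X'\in R(Y'),\tag{3.1}$$

which is the sum of $L(X,Y)\le L(X',Y)$ and $L(X',Y')\le L(X,Y')$. The second trades a quadratic penalty for a price.

PROPOSITION 3.1. *Let $P$ be $I$ or $K$, and let $B$ lie in the range of $P$. Then $q(X)=F(X)+\frac12\|PX+B\|^2$ attains its minimum over $\mathscr C$, at a unique point if $P=I$. A policy $X$ is a minimizer if and only if $X\in R(PX+B)$.*

PROOF. Since $q$ is continuous and $q\ge F$, its level sets in $\mathscr C$ are compact, and the minimum is attained. If $P=I$, then $q$ is strictly convex. For $X,X'\in\mathscr C$ and $Y=PX+B=PY$, expanding the square gives

$$q(X')-q(X)=L(X',Y)-L(X,Y)+\tfrac12\|P(X'-X)\|^2.$$

Hence $X\in R(Y)$ implies that $X$ minimizes $q$. Conversely, if $X$ minimizes $q$, replace $X'$ by $X+t(X'-X)$ with $0<t\le1$. Convexity of $L(\cdot,Y)$ yields

$$0\le t\,[L(X',Y)-L(X,Y)]+\tfrac12t^2\|P(X'-X)\|^2.$$

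Divide by $t$ and let $t\to0$ to get $X\in R(Y)$. □

## 4. Optimal pairs and duality

Call $(X^*,W^*)$ an *optimal pair* if

$$X^*\in\mathscr N,\qquad W^*\in\mathscr M,\qquad X^*\in R(W^*).\tag{4.1}$$

This restates both forms of the optimality conditions in [1]. The affine function $L(X^*,\cdot)$ has a maximum on the subspace $\mathscr M$ exactly when it is constant there, that is, when $X^*\in\mathscr N$. So the optimal pairs are the saddle points of $L$ on $\mathscr C\times\mathscr M$. Also, $X^*\in R(W^*)$ says that $X^*(s)$ minimizes $f_s(x)+x\cdot W^*(s)$ over $C_s$ for each $s$, or

$$X^*(s)\in C_s,\qquad -W^*(s)\in\partial f_s(X^*(s))+N_{C_s}(X^*(s))\qquad\text{for all }s\in S.\tag{4.2}$$

Here we use the rule that a finite convex function $h$ on $\mathbb R^n$ is minimized over a convex set $C$ at $x\in C$ if and only if $0\in\partial h(x)+N_C(x)$, where $N_C$ is the normal cone (Theorem 27.4 of [16]). The convergence proof works with (4.1) alone.

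THEOREM 4.1. *Assume (A). If $(X^*,W^*)$ is an optimal pair, then $X^*$ solves $(\mathscr P)$ and $W^*$ solves $(\mathscr D)$. Conversely, every solution $W^*$ of $(\mathscr D)$ belongs to an optimal pair. In particular, an optimal pair exists if and only if both problems have optimal solutions.*

PROOF. For $X\in\mathscr C\cap\mathscr N$ and $W\in\mathscr M$ we have $G(W)\le L(X,W)=F(X)$. An optimal pair gives equality, so both its members are optimal.

Now let $W^*$ solve $(\mathscr D)$. Proposition 3.1, with $P=K$ and $B=W^*$, provides $X\in R(W^*+KX)$. Since $W^*+KX\in\mathscr M$,

$$L(X,W^*)+\|KX\|^2=L(X,W^*+KX)=G(W^*+KX)\le G(W^*)\le L(X,W^*).\tag{4.3}$$

Thus $KX=0$, and $(X,W^*)$ is an optimal pair. □

## 5. Convergence with exact minimization

As in [1], distances are measured by

$$\|(X,W)\|_r=\big(\|X\|^2+r^{-2}\|W\|^2\big)^{1/2}.\tag{5.1}$$

THEOREM 5.1 (Rockafellar and Wets). *Assume (A), and run the algorithm with exact minimization and any $r>0$, from any $X^0\in\mathscr E$ and $W^0\in\mathscr M$. The sequence $\{(\hat X^\nu,W^\nu)\}$ is bounded if and only if $(\mathscr P)$ and $(\mathscr D)$ both have optimal solutions, or equivalently, an optimal pair exists. In that case there is an optimal pair $(X^*,W^*)$ such that*

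$$\hat X^\nu\to X^*,\qquad W^\nu\to W^*,\tag{5.2}$$

*and for every $\nu\ge0$,*

$$\|(\hat X^{\nu+1},W^{\nu+1})-(X^*,W^*)\|_r\le\|(\hat X^\nu,W^\nu)-(X^*,W^*)\|_r,\tag{5.3}$$

*with equality only if $(\hat X^\nu,W^\nu)=(X^*,W^*)$. Moreover, for every $\nu\ge1$,*

$$\|(\hat X^{\nu+1},W^{\nu+1})-(\hat X^\nu,W^\nu)\|_r\le\|(\hat X^\nu,W^\nu)-(\hat X^{\nu-1},W^{\nu-1})\|_r.\tag{5.4}$$

PROOF. Dividing all costs and prices by $r$, we may assume $r=1$. The mapping $(V,W)\mapsto V+W$ is then an isometry of $\mathscr N\times\mathscr M$ onto $\mathscr E$, so it is enough to study $Z^\nu=\hat X^\nu+W^\nu$.

*The iteration.* For $Z\in\mathscr E$ define

$$H(Z)=X+KZ,\quad\text{where }X\text{ minimizes }F(X)+\tfrac12\|X+KZ-JZ\|^2\text{ over }\mathscr C.\tag{5.5}$$

For $Z=Z^\nu$ this objective differs from that of $(\mathscr P^\nu)$ by a constant. Hence $H(Z^\nu)=X^{\nu+1}+W^\nu=Z^{\nu+1}$. Proposition 3.1 shows that $H$ is well defined and that

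$$Z^+=H(Z)\iff Z^+-KZ\in R(Z^+-JZ).\tag{5.6}$$

Taking $Z^+=Z$, we see that $Z$ is a fixed point of $H$ exactly when $(JZ,KZ)$ is an optimal pair.

Given $Z$ and $Z'$, put $D=Z-Z'$ and $D^+=H(Z)-H(Z')$. By (5.6) and (3.1), and because $JD$ and $KD$ are orthogonal with sum $D$,

$$0\ge\langle D^+-KD,\;D^+-JD\rangle=\langle D^+,D^+-D\rangle.\tag{5.7}$$

Equivalently,

$$\|D^+\|^2+\|D-D^+\|^2\le\|D\|^2.\tag{5.8}$$

All that we retain from this is the alternative

$$H(Z)-H(Z')=Z-Z'\qquad\text{or}\qquad\|H(Z)-H(Z')\|<\|Z-Z'\|.\tag{5.9}$$

In particular $H$ does not increase distances. So $H$ is continuous, (5.4) holds, and the distance from $Z^\nu$ to any fixed point is nonincreasing. If an optimal pair exists, the iterates are therefore bounded.

*The shortest step.* Suppose now only that the iterates are bounded. The closure $\Omega$ of $\{Z^0,Z^1,\ldots\}$ is compact, and $H(\Omega)\subset\Omega$. Choose $Z^*\in\Omega$ to minimize $\|H(Z)-Z\|$, and let $\Delta=H(Z^*)-Z^*$. If the step $H(Z)-Z$ from a point $Z\in\Omega$ equals $\Delta$, then by (5.9) the next step $H(H(Z))-H(Z)$ equals $\Delta$ too, since it cannot be shorter. Hence $H^k(Z^*)=Z^*+k\Delta$ lies in $\Omega$ for all $k$, which forces $\Delta=0$. Thus $Z^*$ is a fixed point, and $(X^*,W^*)=(JZ^*,KZ^*)$ is an optimal pair. The distances $\|Z^\nu-Z^*\|$ are nonincreasing, and their infimum is 0 because $Z^*\in\Omega$. This proves (5.2), (5.3) and, with Theorem 4.1, the criterion for boundedness.

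Finally, equality in (5.3) gives $Z^{\nu+1}=Z^\nu$, by (5.9) applied to $Z^\nu$ and $Z^*$. The sequence is then constant from index $\nu$ on, so $Z^\nu=Z^*$. □

## 6. Linear rate and approximate minimization

The proof of the main theorem is complete. We add short derivations of Theorem 5.2 of [1] and of the asymptotic conclusions of its Theorem 5.4. In the proofs we again take $r=1$. The use of polyhedral structure in the first follows [1]; see [17] for a general treatment of such rates. The second is the standard argument for summable errors.

THEOREM 6.1. *In Theorem 5.1, suppose that each $f_s$ is convex quadratic (possibly affine), each $C_s$ is polyhedral, and $(\mathscr P)$ and $(\mathscr D)$ have unique optimal solutions $X^*$ and $W^*$. Then there is $\theta\in[0,1)$, which may depend on $r$ and the starting point, such that for all $\nu\ge0$,*

$$\|(\hat X^{\nu+1},W^{\nu+1})-(X^*,W^*)\|_r\le\theta\,\|(\hat X^\nu,W^\nu)-(X^*,W^*)\|_r.\tag{6.1}$$

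PROOF. Describe $\mathscr C$ by finitely many inequalities $\langle A_i,X\rangle\le b_i$. By the Kuhn–Tucker conditions for linear constraints, $X\in R(Y)$ if and only if $X\in\mathscr C$ and, for some set of indices active at $X$, the vector $-\nabla F(X)-Y$ is a nonnegative combination of the corresponding $A_i$. Each index set defines a closed convex set of pairs $(X,Y)$. By (5.6), the graph of $H$ is thus a finite union of closed convex pieces.

Fix $\rho>0$ and let $Z^*=X^*+W^*$. The pieces that miss $(Z^*,Z^*)$ are at positive distance from it. By continuity of $H$, there is $\varepsilon\in(0,\rho]$ such that $(Z,H(Z))$ shares a piece with $(Z^*,Z^*)$ whenever $\|Z-Z^*\|\le\varepsilon$. By convexity of the pieces, the ratio $\|H(Z)-Z^*\|/\|Z-Z^*\|$ is constant along each radius of this ball. Its supremum $\theta$ over $0<\|Z-Z^*\|\le\rho$ is therefore attained on the compact shell $\varepsilon\le\|Z-Z^*\|\le\rho$. Since $Z^*$ is the only fixed point, (5.9) gives $\theta<1$. So

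$$\|H(Z)-Z^*\|\le\theta\|Z-Z^*\|\qquad\text{when }\|Z-Z^*\|\le\rho.\tag{6.2}$$

Taking $\rho\ge\|Z^0-Z^*\|$ gives (6.1). □

For approximate minimization, let $f_s^\nu(x)=f_s(x)+x\cdot W^\nu(s)+\frac12r|x-\hat X^\nu(s)|^2$. Require only that $X^{\nu+1}\in\mathscr C$ and that for each $s$ there be a vector

$$U^\nu(s)\in\partial f^\nu_s(X^{\nu+1}(s))+N_{C_s}(X^{\nu+1}(s)),\qquad|U^\nu(s)|\le\delta_\nu\min\{1,|X^{\nu+1}(s)-\hat X^\nu(s)|\},\tag{6.3}$$

where $\delta_\nu\ge0$ and $\sum\delta_\nu<\infty$. The criterion in [1] is the case of geometrically decreasing $\delta_\nu$.

THEOREM 6.2. *Under (A) and (6.3), the criterion for boundedness in Theorem 5.1 remains valid, and bounded iterates converge to an optimal pair. If the problem also satisfies the hypotheses of Theorem 6.1, then (6.1) holds, with some $\theta<1$, for all sufficiently large $\nu$.*

PROOF. We still have $Z^{\nu+1}=X^{\nu+1}+W^\nu$, so $Z^{\nu+1}-Z^\nu=X^{\nu+1}-\hat X^\nu$. Put $B=W^\nu-\hat X^\nu$. Condition (6.3) gives $X^{\nu+1}\in R(X^{\nu+1}+B-U^\nu)$, while the exact solution $X$ of $(\mathscr P^\nu)$ satisfies $X\in R(X+B)$. By (3.1) and the Cauchy–Schwarz inequality, $\|X^{\nu+1}-X\|\le\|U^\nu\|$. Hence

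$$\|Z^{\nu+1}-H(Z^\nu)\|\le\delta_\nu\min\{1,\|Z^{\nu+1}-Z^\nu\|\}.\tag{6.4}$$

Since $H$ does not increase distances, $\|Z^{\nu+k}-H^k(Z^\nu)\|\le\sigma_\nu:=\sum_{j\ge\nu}\delta_j$ for all $k$. Taking $\nu=0$ shows that the approximate iterates are bounded if and only if the exact ones are.

In the bounded case, Theorem 5.1 shows that $H^k(Z^\nu)$ tends to a fixed point $Z^*_\nu$ as $k\to\infty$. Every cluster point of the approximate iterates lies within $\sigma_\nu$ of $Z_\nu^*$, and so equals $\lim_\nu Z^*_\nu$. The iterates therefore converge, and their limit $Z^*$ is a fixed point.

For the rate, put $d_\nu=\|Z^\nu-Z^*\|$ and take $\rho>\sup d_\nu$. Then (6.2) and (6.4) give $d_{\nu+1}\le\theta d_\nu+\delta_\nu(d_\nu+d_{\nu+1})$. Since $\delta_\nu\to0$, eventually $d_{\nu+1}\le\frac12(1+\theta)d_\nu$. □

Theorem 5.4 of [1] could be read as also asserting (5.3) and (6.1) at every approximate iteration, but that reading is false. Take one scenario, $C_s=\mathbb R$, $f_s(x)=\frac12rx^2$, $X^0=1$ and $W^0=0$. If $3r\le\delta_0$, the choice $X^1=2$ satisfies (6.3) and doubles the distance to the solution.
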